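\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\An}{\mathbf{A}_n}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\SigD}{\mathbf{\Sigma}_{\mathcal{D}}}
\newcommand{\Sigpk}{\mathbf{\Sigma}_{\mathrm{pk}}}
\newcommand{\tf}{t_{\mathrm{f}}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Joint Informativity Criterion
for Lyapunov Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banno recently characterized when a noise-free state trajectory and
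prior knowledge together determine the solution of a continuous-time
Lyapunov equation. The prior knowledge may be any set of state matrices
that contains the true one and on which the equation is uniquely
solvable. We prove this theorem in full by reading the two sides of a
single identity. The proof needs no auxiliary lemma, no perturbation
argument, and no separate treatment of necessity and sufficiency.
We then recover the associated computation method. Finally, for prior
knowledge in which only an output feedback gain is unknown, we derive
Banno's explicit criterion by comparing just two consistent systems.
\end{abstract}

\section{INTRODUCTION}

Measurements that do not identify a dynamical system may still answer a
particular question about it. The framework of \emph{data informativity}
\cite{vw2020,vw2023} makes this precise: the data settle a question when
all systems that could have produced them give the same answer.
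Prior knowledge removes some of these systems, so it can settle
questions that the data leave open.

Several recent works study this effect. Experiment design for
identification with a general set of prior knowledge is treated in
\cite{shakouri}, and controllability and stability under affine priors
are treated in \cite{zhang}. For Lyapunov equations, the informativity
of data alone was studied in \cite{banno2023}. Banno \cite{banno} then
introduced \emph{joint informativity} of data and prior knowledge.
The main theorem there, \cite[Theorem~1]{banno}, concerns noise-free
state data and an arbitrary prior set that contains the true matrix and
on which the Lyapunov equation is uniquely solvable. It states that joint
informativity is equivalent to the existence of a common solution to
finitely many Lyapunov equations, whose coefficients describe the affine
hull of the consistent state matrices.

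The only earlier proof that we know is the one in \cite{banno}.
It works with the map that sends a state matrix to its Lyapunov solution.
This map need not be defined on the whole affine hull. The proof
therefore passes to the part of the hull where the map is defined, and
recovers the desired equations by perturbing the true matrix.

Here we fix a candidate solution instead, and regard the left-hand side
of the Lyapunov equation as a function of the state matrix. This
function is linear and is defined everywhere. Applying it to the affine
hull gives one identity, whose two sides yield the two conditions to be
compared. We also give short proofs of the other three theorems of
\cite{banno}, which concern computation and a structured class of prior
knowledge.

Our contribution is the shorter derivation. The theorems and the idea of
using the affine hull are Banno's, and linearity in the state matrix is
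already used in the calculations of \cite{banno}. That linear maps
commute with affine hulls is an elementary fact of affine geometry
\cite[Section~1]{rock}. Fixing the unknown and passing to a hull of the
uncertain coefficients is also standard in robust optimization, where
inequality constraints lead to the convex hull
\cite[Section~2.1]{gorissen}.

Section~\ref{sec:prob} recalls the setting, Section~\ref{sec:analysis}
gives the proofs, and Section~\ref{sec:concl} closes with a summary.

\textbf{Notation}:
\textit{(i) Matrices}: We write $I_n$ for the identity matrix, $M^+$ for
the Moore--Penrose inverse of $M$, and $\Ker(M)$ for its null space.

\noindent
\textit{(ii) Hulls}: For a subset $\mathbf{S}$ of a real vector space,
$\vspan(\mathbf{S})$ consists of all finite sums $\sum_j c_js_j$ with
$c_j\in\R$ and $s_j\in\mathbf{S}$. The affine hull $\aff(\mathbf{S})$
consists of those with $\sum_jc_j=1$. In particular,
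$\vspan(\emptyset)=\{0\}$.

\noindent
\textit{(iii) Empty matrices}: A matrix without columns counts as having
full column rank, and a product with inner dimension zero is a zero
matrix.

\section{PROBLEM FORMULATION}
\label{sec:prob}

The definitions and problems in this section are those of \cite{banno}.

\subsection{Data and Prior Knowledge}

We study a system and a Lyapunov equation
\begin{gather}
  \dot{x}(t)=Ax(t), \label{eq:sys}\\
  AP+PA^\top=-Q, \label{eq:lyap}
\end{gather}
with $A,P,Q\in\R^{n\times n}$. Neither $P$ nor $Q$ has to be symmetric.
Let $\An$ be the set of real $n\times n$ matrices such that
$\lambda+\lambda'\neq0$ for all eigenvalues $\lambda,\lambda'$, equal or
not. For $M\in\An$, the equation $MP+PM^\top=-Q$ has exactly one solution
\cite[Theorem~4.4.6]{hj}, which we call $\Phi(M,Q)$.

The true matrix $A$ is unknown and is assumed to lie in $\An$.
We observe the trajectory $x(t)=e^{At}x_0$ of \eqref{eq:sys} on
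$[0,\tf)$, where $0<\tf\le\infty$. The dataset
$\mathcal{D}:=\{(t,x(t))\mid 0\le t<\tf\}$ is explained by the matrices in
\[
  \SigD:=\{M\in\An\mid x(t)=e^{Mt}x_0\ \text{for all }t\in[0,\tf)\}.
\]
Prior knowledge is any set $\Sigpk$ with $A\in\Sigpk\subseteq\An$.
We abbreviate $\Sig:=\SigD\cap\Sigpk$, so that
\begin{equation}
  A\in\Sig\subseteq\An. \label{eq:basic}
\end{equation}

\subsection{Joint Informativity for Lyapunov Equations}

\begin{definition}
The pair $(\mathcal{D},\Sigpk)$ is \emph{jointly informative} for
\eqref{eq:lyap} if $\Phi(M,Q)$ takes the same value for all $M\in\Sig$.
\end{definition}

This definition raises a decision problem and a computation problem.

\begin{problem}
\label{pr:decide}
Given $\mathcal{D}$, $\Sigpk$, and $Q$ as above, decide whether
$(\mathcal{D},\Sigpk)$ is jointly informative for \eqref{eq:lyap}.
\end{problem}

\begin{problem}
\label{pr:compute}
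Given $Q$ and a pair $(\mathcal{D},\Sigpk)$ that is jointly informative
for \eqref{eq:lyap}, find $\Phi(A,Q)$.
\end{problem}

\section{INFORMATIVITY ANALYSIS}
\label{sec:analysis}

\subsection{Necessary and Sufficient Condition}

As $\Sig$ is a nonempty subset of a finite-dimensional space, we can write
\begin{equation}
  \aff(\Sig)=A_0+\vspan(\{A_1,\dots,A_d\}) \label{eq:hull}
\end{equation}
for some $d\ge0$ and $A_0,\dots,A_d\in\R^{n\times n}$. These matrices
need not be linearly independent or belong to $\An$. Put
\begin{align*}
  L_0(P)&:=A_0P+PA_0^\top,\\
  \mathcal{K}&:=\{P\in\R^{n\times n}\mid
      A_iP+PA_i^\top=0\ \ (1\le i\le d)\}.
\end{align*}
The main theorem answers Problem~\ref{pr:decide}.

\begin{theorem}[{\cite[Theorem~1]{banno}}]
\label{th:main}
In the setting of Problem~\ref{pr:decide}, and for any representation
\eqref{eq:hull}, the conditions below are equivalent.
\begin{enumerate}
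\item[(i)] The pair $(\mathcal{D},\Sigpk)$ is jointly informative for
  \eqref{eq:lyap}.
\item[(ii)] Some $P\in\R^{n\times n}$ satisfies
  \begin{equation}
    \left\{\begin{aligned}
      A_0P+PA_0^\top&=-Q,\\
      A_iP+PA_i^\top&=0\quad(1\le i\le d).
    \end{aligned}\right. \label{eq:test}
  \end{equation}
\item[(iii)] $Q\in L_0(\mathcal{K})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $P\in\R^{n\times n}$. The map $T(M):=MP+PM^\top$ is linear on
$\R^{n\times n}$, so it preserves affine combinations. Applying it to
\eqref{eq:hull} gives
\begin{equation}
  \aff(T(\Sig))=T(A_0)+\vspan(\{T(A_1),\dots,T(A_d)\}).
  \label{eq:key}
\end{equation}
The right-hand side equals $\{-Q\}$ exactly when $T(A_0)=-Q$ and
$T(A_i)=0$ for $1\le i\le d$, which is \eqref{eq:test}. The left-hand
side equals $\{-Q\}$ exactly when $T(\Sig)=\{-Q\}$. By \eqref{eq:basic}
and the definition of $\Phi$, we conclude that
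\begin{equation}
  P\text{ solves \eqref{eq:test}}
  \iff \Phi(M,Q)=P\ \text{ for all }M\in\Sig.
  \label{eq:same}
\end{equation}
Hence (i) $\Leftrightarrow$ (ii). Moreover, \eqref{eq:test} says that
$-P\in\mathcal{K}$ and $L_0(-P)=Q$. Hence (ii) $\Leftrightarrow$ (iii).
\end{proof}

For comparison, the proof of (i) $\Leftrightarrow$ (ii) in \cite{banno}
has four steps.
\begin{enumerate}
\item Constancy of $\Phi(\cdot,Q)$ is transferred from $\Sig$ to
  $\aff(\Sig)\cap\An$ (Lemma~1 and Proposition~1 there).
\item Sufficiency of (ii) is checked on that set by expansion.
\item For necessity, openness of $\An$ provides matrices
  $A+\epsilon A_i\in\An$, whose Lyapunov equations yield the homogeneous
  equations in \eqref{eq:test}.
\item The equation for $A_0$ is recovered by expanding $A_0$ in terms of
  $A,A_1,\dots,A_d$.
\end{enumerate}
The three expansions in steps 1, 2, and 4 are replaced by the one use of
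linearity in \eqref{eq:key}. The intermediate set $\aff(\Sig)\cap\An$ and
the topological step 3 disappear altogether. We evaluate $\Phi$ only on
$\Sig$, so we never have to show that another matrix lies in $\An$.

The same identity answers Problem~\ref{pr:compute}. The last assertion
below is \cite[Theorem~2]{banno}.

\begin{theorem}
\label{th:comp}
In the setting of Problem~\ref{pr:compute}, $\Phi(A,Q)$ is the only
solution of \eqref{eq:test}. For every $M\in\aff(\Sig)$, it also solves
$MP+PM^\top=-Q$. If $M\in\aff(\Sig)\cap\An$, it is the only solution of
that equation.
\end{theorem}

\begin{proof}
The first claim follows from \eqref{eq:same} and $A\in\Sig$. For
$P=\Phi(A,Q)$, the set in \eqref{eq:key} is therefore $\{-Q\}$. This set
is $T(\aff(\Sig))$, which proves the second claim. The third follows from
unique solvability on $\An$.
\end{proof}

In the following example, $\Phi(A_0,Q)$ is not defined.

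\begin{example}
Take $A=\diag(-1,-2,-3)$, $x_0=[1\ \ 0\ \ 0]^\top$, and
\[
  \Sigpk=\{\diag(a,-2,b)\mid a\in\{-1,-4\},\ b\in\{-3,3\}\}.
\]
The data force $a=-1$, so \eqref{eq:hull} holds with $d=1$,
$A_0=\diag(-1,-2,0)$, and $A_1=\diag(0,0,1)$. Neither $A_0$ nor $A_1$
lies in $\mathbf{A}_3$. The space $\mathcal{K}$ consists of the matrices
whose third row and third column vanish, and $L_0$ multiplies their other
four entries by $-2,-3,-3,-4$. Thus $L_0(\mathcal{K})=\mathcal{K}$, and
the pair is jointly informative exactly when $Q\in\mathcal{K}$.
For $Q=\diag(2,4,0)$, the first equation of \eqref{eq:test} leaves the
$(3,3)$ entry of $P$ free and the second sets it to zero. We obtain
$\Phi(A,Q)=\diag(1,1,0)$.
\end{example}

\subsection{Special Case: Unknown Output Feedback}

The criterion becomes explicit for the following class of prior
knowledge, also taken from \cite{banno}.

\begin{assumption}
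\label{as:sp}
For some $A_{\mathrm r}\in\Sigpk$ and $C\in\R^{l\times n}$,
\[
  \Sigpk=\{A_{\mathrm r}+HC\mid H\in\R^{n\times l}\}\cap\An.
\]
\end{assumption}

The consistent matrices are then those that agree with $A$ on a subspace,
as observed in \cite[Section~III-C]{banno}. The Appendix contains a proof.

\begin{lemma}
\label{le:Z}
Under Assumption~\ref{as:sp}, let the columns of $Z\in\R^{n\times r}$
form a basis of $\vspan(\{x(t)\mid0\le t<\tf\})+\Ker(C)$, where $r=0$ is
allowed. Then
\begin{equation}
  \Sig=\{M\in\An\mid MZ=AZ\}. \label{eq:Z}
\end{equation}
\end{lemma}

In \cite{banno}, the next theorem is proved by determining $\aff(\Sig)$
and applying Theorem~\ref{th:main} with $n^2$ direction matrices. We use
a single direction and do not need to determine the hull.

\begin{theorem}[{\cite[Theorem~3]{banno}}]
\label{th:sp}
In the setting of Problem~\ref{pr:decide} with Assumption~\ref{as:sp},
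take any $Z\in\R^{n\times r}$ of full column rank satisfying \eqref{eq:Z}
and any $A_0\in\aff(\Sig)$. Put $\Pi:=I_n-ZZ^+$. The conditions below are
equivalent.
\begin{enumerate}
\item[(i)] The pair $(\mathcal{D},\Sigpk)$ is jointly informative for
  \eqref{eq:lyap}.
\item[(ii)] Some $P\in\R^{n\times n}$ satisfies $L_0(P)=-Q$ and
  $\Pi P=P\Pi=0$.
\item[(iii)] $Q\in L_0(\{ZWZ^\top\mid W\in\R^{r\times r}\})$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use $\Pi^2=\Pi=\Pi^\top$ and $\Pi Z=0$.

\underline{\textit{(i) $\Rightarrow$ (ii)}}:
Let $P=\Phi(A,Q)$. Theorem~\ref{th:comp} gives $L_0(P)=-Q$. By continuity
of eigenvalues, $A+\epsilon\Pi\in\An$ for some $\epsilon>0$, and this
matrix lies in $\Sig$ by \eqref{eq:Z}. So $P$ solves the Lyapunov
equations of both $A$ and $A+\epsilon\Pi$, and subtraction gives
$\Pi P+P\Pi=0$. Multiplying by $\Pi$ on the left, and separately on the
right, yields $\Pi P=-\Pi P\Pi=P\Pi$. Being equal and having sum zero,
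$\Pi P$ and $P\Pi$ both vanish.

\underline{\textit{(ii) $\Rightarrow$ (iii)}}:
We have $Q=L_0(-P)$ and
\[
  P=(I_n-\Pi)P(I_n-\Pi)^\top=Z\bigl(Z^+P(Z^+)^\top\bigr)Z^\top.
\]

\underline{\textit{(iii) $\Rightarrow$ (i)}}:
After a change of sign, (iii) provides a solution $W$ of
\begin{equation}
  (A_0Z)WZ^\top+ZW(A_0Z)^\top=-Q. \label{eq:W}
\end{equation}
The relation $MZ=AZ$ passes from $\Sig$ to affine combinations, so
$A_0Z=AZ=MZ$ for all $M\in\Sig$. Every solution of \eqref{eq:W} therefore
satisfies
\begin{equation}
  \Phi(M,Q)=ZWZ^\top\quad\text{for all }M\in\Sig, \label{eq:PhiW}
\end{equation}
which gives (i).
\end{proof}

The computation then reduces to an equation in $r^2$ unknowns.

\begin{theorem}[{\cite[Theorem~4]{banno}}]
In the setting of Problem~\ref{pr:compute} with Assumption~\ref{as:sp},
take $Z$ and $A_0$ as in Theorem~\ref{th:sp}. Then \eqref{eq:W} has
exactly one solution $W\in\R^{r\times r}$, and $\Phi(A,Q)=ZWZ^\top$.
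\end{theorem}

\begin{proof}
A solution exists by Theorem~\ref{th:sp}. Each solution satisfies
$\Phi(A,Q)=ZWZ^\top$ by \eqref{eq:PhiW}. Since $Z^+Z=I_r$, this forces
$W=Z^+\Phi(A,Q)(Z^+)^\top$.
\end{proof}

\section{CONCLUSIONS AND FUTURE WORK}
\label{sec:concl}

We derived Banno's characterization of joint informativity, under its
original hypotheses, from the single identity \eqref{eq:key}. When the
prior knowledge leaves only an output feedback gain unknown, the explicit
criterion follows by comparing $A$ with one other consistent matrix.

As in \cite{banno}, applying the general test requires a representation
\eqref{eq:hull}. Finding one efficiently for concrete classes of prior
knowledge is a separate question, which we have not addressed.

\appendix[Proof of Lemma~\ref{le:Z}]

Let $M\in\An$. By uniqueness for linear differential equations,
$M\in\SigD$ exactly when $\dot{x}(t)=Mx(t)$ on $[0,\tf)$. In view of
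\eqref{eq:sys}, this means $(M-A)x(t)=0$ on that interval.

Since $A\in\Sigpk$, Assumption~\ref{as:sp} shows that $M\in\Sigpk$ exactly
when $M-A=HC$ for some $H$. This means that every row of $M-A$ lies in
the row space of $C$, which is the orthogonal complement of $\Ker(C)$.
Equivalently, $M-A$ vanishes on $\Ker(C)$.

The two conditions hold together exactly when $(M-A)Z=0$, which proves
\eqref{eq:Z}. \hfill$\square$

\end{document}
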